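# Collection and Dissemination of Data on Balanced Time-Varying Digraphs with an Almost Linear Number of Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $n$ nodes that each hold one datum, and a sequence of strongly connected balanced digraphs with a known constant degree bound, we ask how many signals (of unrestricted size) must be sent before every node holds all the data and can stop. Links are one-way, a sender never learns where its signal went, and $n$ is unknown. Flooding uses order $n^2$ signals, and no deterministic protocol does better in the worst case. For digraphs drawn independently from an *arbitrary unknown* distribution, we give a randomized protocol that, with probability at least $1-1/n$, delivers all data to all nodes, computes $n$ exactly, and halts within $n^{1+o(1)}$ iterations. The expected number of signals on this event is $n^{1+o(1)}$. Neither exponent can be lowered. The same number of signals suffices for *every* such sequence fixed in advance, although our time bound is then superexponential.

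## I. Introduction

A network whose links change at every iteration offers no route that can be stored and reused. Flooding avoids the need for routes by having every node transmit at all times. Topley [1] gave connectivity conditions under which flooding on a time-varying digraph delivers all data by time $n-1$ and lets the nodes stop at time $n$. The price is about $n^2$ signals. He left open how this redundancy depends on the network dynamics, and what can be said when the digraphs are random but not uniformly distributed. We bound the redundancy for all distributions at once.

The main case to keep in mind is that of [1], where each digraph is a directed ring through all nodes. Suppose the ring is fixed but its orientation is chosen by a coin at each iteration. A single packet then needs order $n^2$ signals to visit every node, so packets must be copied. Suppose instead the ring is uniformly random. Copies then multiply exponentially, so copying must be restrained. A general distribution can mix both behaviors at many scales. The sender cannot tell which applies, because it receives no acknowledgement and may never meet the same neighbor again.

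Our protocol rests on one observation. A random walk is wasteful only when it keeps returning to the same nodes, and each return is an acknowledgement. The nodes use these returns to find pairs that can reach each other reliably, and join such pairs into shortcuts. The shortcuts define a faster walk, and the construction is repeated. A rank inequality for effective resistances shows that $O(\sqrt{\log n/\log\log n})$ repetitions connect the whole network. Each repetition costs a polylogarithmic factor.

### A. Related Work

Kuhn, Lynch and Oshman [2] studied counting and dissemination in networks that are connected at every iteration, with time as the cost. The closest study of the number of signals is by Ahmadi et al. [3]. They prove a nearly quadratic amortized lower bound for local broadcast against an adaptive adversary, and a subquadratic amortized bound, based on random walks, against an oblivious one. Their links are undirected, their messages are short, and their upper bounds assume that nodes know their current neighbors. Their bounds and ours are therefore not directly comparable. A plain random walk has hitting time $O(n^2)$ on any sequence of connected regular graphs [4], and this is tight.

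Near-linear message counts are known when partners are chosen uniformly at random [5], [6]. On a fixed undirected graph, data can be collected by replaying earlier contacts in reverse [7]. Collection on fixed digraphs has been studied in the radio model [8], [9]. A single walker that *knows the future graphs* can visit all nodes of a connected, bounded-degree, undirected time-varying graph in $O(n\log^3 n)$ steps. This was shown in expectation for independent graphs in [10], and for all sequences in [11]. We know of no earlier almost-linear bound for exact collection when links are one-way, unacknowledged, and drawn from an unknown distribution.

Several of our tools are borrowed. Shortcutting a random walk is an idea from spanning tree sampling [12]. Powers of a non-reversible walk are used for directed Laplacian systems in [13]. Lem. IV.5 is a low-rank variant of Foster's identity [14]. We also use fragment merging in the manner of [15], heavy paths [16], the random choice of a time scale from [17], and the cut counting bound of [18].

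### B. Outline

Sec. II defines the model and the problems. Sec. III states the results for arbitrary sequences of digraphs. Sec. IV states the result for random sequences, from which the main theorem of Sec. III is derived, and describes the protocol. Sec. V concludes. All proofs are in the Appendix (Sec. VI).

## II. Model Assumptions and Algorithmic Goals

Let $\mathcal V$ be a set of $n\ge4$ nodes. Node $i$ holds a datum $d_i\in\mathbb R$. The data are distinct, so they also serve as names. At time $k\in\mathbb N$ the links form a digraph $G(k)=\{\mathcal V,\mathcal E(k)\}$.

**Definition II.1.** A digraph is *$\Delta$-admissible* if it is strongly connected and, at each node, the in-degree equals the out-degree and is at most $\Delta$.

The $1$-admissible digraphs are the directed rings. Every connected undirected graph of maximum degree $\Delta$ is $\Delta$-admissible.

The nodes have a common clock and private coins. They know $\Delta\le n$, but they know no bound on $n$. At time $k$ a node sees how many out-links it has, but not where they lead. It may send a *signal* on any of them, which arrives by time $k+1$. Each link used counts as one signal. As in [1], signal size and local computation are unrestricted, and a node acquires a datum only from a signal that carries it. For $\Delta=1$ this is the broadcast model of [1], with the option of remaining silent.

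### A. Algorithmic Goals

We adapt two problems from [1].

**Definition II.2.** Knowledge Problem (KP): every node must obtain $\{d_i:i\in\mathcal V\}$.

**Definition II.3.** Termination Problem (TP): after KP is solved, all nodes must output $n$ and halt at the same time.

**Definition II.4.** A randomized protocol solves KP and TP *at cost $s$ within time $t$* if there is an event $\Omega$ of probability at least $1-1/n$ on which both are solved by time $t$, and $\mathbb E[(\text{number of signals})\,\mathbf 1_\Omega]\le s$.

Logarithms are base $2$. With $C$ a sufficiently large absolute constant, let
$$\Lambda(n)=2^{C\sqrt{\log n\,\log\log n}}=n^{o(1)}.$$

## III. Main Results: Deterministic Communication

In this section the sequence of digraphs is arbitrary, but does not depend on the coins of the nodes. We first record that without coins the redundancy of flooding is unavoidable. The argument is a standard one (cf. [3]).

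**Proposition III.1.** For every deterministic protocol there is a sequence of rings on which KP is not solved before $n(n-1)/2$ signals have been sent.

With coins, almost all of this redundancy disappears.

**Theorem III.2.** There is a randomized protocol that, on every fixed sequence of $\Delta$-admissible digraphs, solves KP and TP at cost $\Delta n\Lambda(n)$ within time $2^{n^{O(\log n)}}$.

The long running time is used only to find a period during which the sequence resembles an independent one.

## IV. Main Results: Probabilistic Communication

**Theorem IV.1.** There is a randomized protocol with the following property. Let $\mu$ be any distribution on $\Delta$-admissible digraphs, unknown to the nodes, and let $G(0),G(1),\dots$ be independent with distribution $\mu$. Then the protocol solves KP and TP at cost $\Delta n\Lambda(n)$ within time $\Delta^2n\Lambda(n)$.

Every node must send at least once, and a fixed ring requires $n-1$ iterations. For bounded $\Delta$, the cost is thus optimal up to $n^{o(1)}$ for every $\mu$, and so is the time in the worst case over $\mu$. In both theorems, no node ever outputs a wrong value of $n$.

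### A. Definitions: Walks, Probes, Capacities

A *token* is a packet with a current location. To *push* a token, its holder picks a uniform number in $\{1,\dots,\Delta\}$ and sends the token on the out-link with that number. If there is no such link, it keeps the token. Tokens that use the same link share a signal. A push at time $k$ moves a token from $u$ to $v$ with some probability $A_{uv}(k)$. We use only the following consequence of the assumptions of Thm. IV.1.

**(H)** The matrices $A(k)$ are i.i.d. and doubly stochastic. Given these matrices, pushes are independent. For every nonempty $U\subsetneq\mathcal V$, we have $\Delta\sum_{u\in U,v\notin U}\mathbb EA_{uv}(k)\ge1$.

A *walk* $\mathcal W$ gives each node $u$ a *mass* $m(u)\ge1$ and a randomized procedure, called a *step*. A step moves a token from $u$ to some node $v$ in a bounded number $t\ge1$ of iterations, with at most one push per iteration. Its outcome depends only on fresh coins and on the matrices of those $t$ iterations.

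For a fixed two-sided sequence of doubly stochastic matrices, let $p_k(u;v,t)$ be the probability of outcome $(v,t)$ for a step begun at time $k$. We require, for every such sequence,
$$\sum_{u,t}m(u)\,p_{k-t}(u;v,t)=m(v)\quad\text{for all }v,k.\tag{1}$$
Define
$$w(u,v,t)=m(u)\,\mathbb Ep_k(u;v,t),\qquad w(u,v)=\sum_tw(u,v,t),\qquad \mathrm{vol}=\sum_{u,v,t}t\,w(u,v,t).$$
Under (H), successive steps form a Markov chain with invariant measure $m$. All our walks are irreducible. The walk $\mathcal W_0$ has mass $\Delta$ at each node, and its step is one push. Its volume is $\Delta n$, and every cut has outgoing weight at least $1$.

For disjoint sets $U,U'$ define the *capacity*
$$\mathrm{cap}(U,U')=\sum_{u\in U}m(u)\,\mathbf P_u[\text{the chain hits }U'\text{ before returning to }U].$$
Define also
$$\mathcal D(f)=\tfrac12\sum_{u,v}w(u,v)(f(u)-f(v))^2,\qquad R(x,y)=\max_{f\text{ nonconstant}}\frac{(f(x)-f(y))^2}{\mathcal D(f)}.$$
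Thus $R$ is the effective resistance for the conductances $(w(u,v)+w(v,u))/2$, and is a metric.

A *$q$-probe* is a token that makes steps until an independent exponential lifetime of mean $1/q$ iterations expires. A step in progress at that moment is abandoned. The probe *visits* its starting node and the end of each completed step, and it carries the list of its visits.

Let $H_q(x,y)$ be the probability that a $q$-probe from $x$ visits $y$. Let $\tau_x$ be the number of iterations in which the walk first returns to $x$. Define
$$\sigma_q(x,y)=H_q(x,y)H_q(y,x),\qquad c_q(x)=m(x)\,\mathbb E_x[1-e^{-q\tau_x}].$$
Then $\sigma_q(x,y)$ is the probability that a probe makes the round trip $x\to y\to x$. The number of visits to $x$ by a probe from $x$ is geometric with mean $m(x)/c_q(x)$. Node $x$ can observe both of these without acknowledgements.

**Lemma IV.2.** For distinct nodes $x,y$ and any node $z$:

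(a) $c_q(x)\le c_{2q}(x)\le2c_q(x)$, $\;c_1(x)>1/2$, and $c_q(x)\le q\,\mathrm{vol}$;

(b) $\sigma_q(x,z)\ge\sigma_q(x,y)\sigma_q(y,z)$;

(c) $\mathrm{cap}(x,y)\ge c_q(x)\sigma_q(x,y)$;

(d) if $R(x,y)\le1/(2c_q(x))$, then $\sigma_q(x,y)\ge1/2$.

Long probes are expensive. The next lemma shows that few nodes need to send them.

**Lemma IV.3.** Let $\kappa>0$ and $0<\gamma\le1$. Suppose that every $x$ in a set $X$ satisfies
$$\kappa/2\le c_q(x)\le8\kappa,\qquad c_{2q}(x)\ge(1+\gamma)c_q(x),\tag{2}$$
and that $\sigma_q(x,y)<(\gamma/6)^3/16$ for all distinct $x,y\in X$. Then $|X|\le4q\,\mathrm{vol}/(\gamma\kappa)$.

Adding links to a non-reversible chain can lower its capacities, whereas it never raises $R$. We therefore convert capacity into resistance by mixing in long runs of steps.

**Lemma IV.4.** Suppose a walk $\mathcal W'$ includes, for each node $u$ and each $0\le i\le I$, the option "make $2^i$ steps of $\mathcal W$" with weight $2^{-i}m(u)$. If $\mathrm{cap}(x,y)\ge c$ in $\mathcal W$ and $2^I\ge2\,\mathrm{vol}/c$, then the resistance in $\mathcal W'$ satisfies $R'(x,y)\le8(I+1)/c$.

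The last of these lemmas is the source of progress.

**Lemma IV.5.** Suppose every cut has outgoing weight at least $1$, and $\mathcal V$ is covered by $\nu$ sets of $R$-diameter at most $r$. Then the graph joining all pairs with $R(x,y)\le8r$ has at most $\max\{1,\nu/(2r)\}$ components.

### B. The Protocol: KP, TP

At time $0$ each node sends its datum on all its links. The *record* of a node consists of its datum and the data of its in-neighbors in $G(0)$. A node is *complete* if it holds the record of every node named in the records it holds. Since $G(0)$ is strongly connected, a node is complete exactly when it holds all $n$ records.

The protocol runs in *stages* $N=2^L$, for increasing $L$. It begins with the first $N\ge\max\{\Delta,N_0\}$, where $N_0$ is a large absolute constant. At the end of stage $N$, a complete node that finds $n\le N$ outputs $n$ and halts. Only records are kept between stages.

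Stage $N$ uses the parameters
$$K=L^{16},\quad J=\lceil\sqrt{L/\log K}\,\rceil,\quad I=\lceil\log(K^{6J+2}\Delta N)\rceil,\quad T=2K^22^I,$$
$$B=3^J\Delta,\qquad\gamma=\frac1{5I},\qquad\sqrt\theta=\frac{(\gamma/6)^3}{16}.$$
Note that $K^J=2^{O(\sqrt{L\log L})}$, $I\le3L$, and $\theta^2K=\Omega(L^4)$. Lifetimes of $q$-probes are cut off at $K/q$. A *volley* is a series of $K$ probes sent by one node at intervals of $K/q$ iterations, so it lasts $K^2/q$ iterations.

The stage has *levels* $j=0,\dots,J$ and follows a fixed timetable. Level $j$ uses the walk $\mathcal W_j$ and the values
$$r=r_j=K^{5j},\qquad\kappa=1/(128r).$$
It has four parts.

**1) Testing.** For each $q\in\{1,\frac12,\dots,2^{-I}\}$, run $24BK/\kappa$ trials of $3T$ iterations each. In each of the first $T$ iterations of a trial, node $u$ starts a Poisson number of *scouts*, with mean $\min\{m(u),B\}/(3BT)$. A scout makes one step, which is abandoned if it exceeds $T$ iterations. If the step lasted $t$ iterations, the scout becomes a $q$-probe with probability $1-e^{-qt}$, and otherwise vanishes.

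In each trial, node $x$ picks the first probe that visits it, if any, and counts that probe's visits. Ties are broken without regard to lifetimes. If $x$ obtains $K$ counts, it sets $\hat c_q(x)$ to $m(x)$ divided by the average of the first $K$. It *passes at $q$* if both estimates below exist and
$$3\kappa/4\le\hat c_q(x)\le6\kappa,\qquad\hat c_{2q}(x)\ge(1+2\gamma)\hat c_q(x).$$

**2) Forming cells.** For each $q\le1/2$, run rounds $s=0,\dots,2I$ of $T$ iterations each. In round $s$, every node that passed at $q$ and is not yet covered at $q$ becomes a *center* with probability $2^{s-2I}$.

A center $z$ sends a volley. Let $\hat\sigma(z,y)$ be the fraction of its probes that visit $y$ and later $z$, with $\hat\sigma(z,z)=1$. The *cell* of $z$ is $\{y:\hat\sigma(z,y)\ge\theta/6\}$. The node $y$ is *covered* at $q$ if $\hat\sigma(z,y)\ge\theta/2$. A second volley announces these decisions.

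A cell supports two operations.

- In a *hop*, a member sends a volley carrying copies of a token addressed to another member. The addressee takes over the token when the volley ends.
- In an *exchange*, the center sends two volleys. The first brings back the messages of all members, and the second delivers them to all members.

**3) Merging.** A *fragment* is a family of cells whose intersection graph is connected and whose exchanges have total duration at most $T$. All its nodes know the family. A fragment *gossips* by running its exchanges along a spanning tree of the cells, first from the leaves to the root and then back. Within $2T$ iterations, this gives each of its nodes the messages that all its nodes held at the start.

Initially each cell is a fragment. Then $K$ merging rounds follow, each with four gossips.

- In the first, each fragment distributes a fair coin.
- In the second, it learns the descriptions and coins of the fragments that share a node with it. A fragment with tails then proposes to one such fragment with heads, if there is one.
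- In the third, each fragment with heads learns its proposals. It accepts them in a fixed order for as long as the total duration stays at most $T$.
- In the fourth, the proposers learn the outcome.

Finally, each fragment gossips the records held by its nodes.

**4) Adding shortcuts.** Each final fragment fixes a rooted spanning tree of its node–cell incidence graph. At each inner vertex, one edge leading to a largest child subtree is called *heavy*. The other edges are *light*. The heavy edges form vertex-disjoint paths.

Let $x_0,x_1,\dots$ be the nodes on such a path, so that consecutive ones share the cell between them. For all $0\le i\le I$ and all $a$, join $x_{a2^i}$ and $x_{(a+1)2^i}$, when both exist, by a *shortcut* in each direction. A shortcut is traversed by successive hops.

A step of $\mathcal W_{j+1}$ from $u$ chooses one of the following options, with probability proportional to its weight:

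- make $2^i$ steps of $\mathcal W_j$, with weight $2^{-i}m_j(u)$, for each $0\le i\le I$;
- traverse a shortcut leaving $u$, with weight $\omega=1/(K^4r)$ for each shortcut.

The mass $m_{j+1}(u)$ is the sum of these weights.

**Lemma IV.6.** Stage $N$ lasts $\Delta^2NK^{O(J)}\le N^4$ iterations, and in all circumstances its expected number of pushes is at most $nN^{O(1)}$. If (H) holds and $L^2\ge\log n$, there is an event of probability at least $1-2^{-L^3/2}$ such that:

(a) the expected number of pushes on this event is at most $\Delta nK^{O(J)}$;

(b) if $N\ge n$, then on this event every node is complete at the end of the stage.

## V. Conclusion

On strongly connected balanced digraphs of bounded degree, $n^{1+o(1)}$ signals suffice for all nodes to collect all data, compute the network size, and stop, with high probability. This holds for any mobility pattern that does not depend on the coins of the nodes. If the digraphs are independent and identically distributed, $n^{1+o(1)}$ iterations also suffice. The bounds concern the total number of signals, not their size or their division among the nodes. They are asymptotic, and the constants are large.

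### A. Future Work

We do not know whether $\Lambda(n)$ can be replaced by a power of $\log n$, or whether Thm. III.2 holds with polynomial time. Our proofs use balance through (1), and the case of unbalanced digraphs remains open. For $\Delta>1$ we also use the ability to send on a single link. It would be useful to know whether local broadcasts suffice.

## VI. Appendix

Inequalities between parameters are asserted for $N_0$ sufficiently large.

**Proposition III.1** *Proof.* Let $U$ be the set of nodes holding $d_1$ at time $k$. Each node has exactly one out-link, so its decision to send does not depend on $G(k)$. Choose a ring on which the nodes of $U$ are consecutive, with a silent one last if there is any. Then $U$ grows only when all its nodes send, and it grows by at most one node. Reaching $U=\mathcal V$ takes at least $1+2+\dots+(n-1)$ signals. ∎

**Theorem III.2** *Proof.* We keep the records, stages and halting rule of Sec. IV-B, and run each stage on a slower clock.

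For stage $N$ let $M=2^{2L^2}$ and $S=M^{20}$. The stage now lasts $M^{2S}$ iterations. Divide it recursively into $M$ equal *blocks*, so that blocks of depth $2S$ are single iterations. Each node picks a uniform depth in $\{S,\dots,2S-1\}$ and a uniform block of that depth. The $M$ children of a block serve as *virtual iterations*. Each push belonging to a virtual iteration is made at an independent uniform time within it.

When the block chosen by a node begins, that node joins it, unless it has already joined a block in this stage. A node that joins a block makes $\Delta K$ pushes of the block's name in the next virtual iteration. A receiver that has not yet joined a block joins this one. Recruitment is confined to the first half of the block. In the second half, the members run stage $N$ in virtual iterations, which is possible since $N^4\le M/2$.

The stages with $L^2<\log n$ have expected total cost $n2^{O(\sqrt{\log n})}$, by the first assertion of Lem. IV.6. Consider a stage with $L^2\ge\log n$, so that $n\le\sqrt M$.

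For a block $Q$, let $A_Q$ be the average of $A(k)$ over $Q$. Along a uniformly random descending chain of blocks, these averages form a martingale. Their squared Frobenius norms are at most $n$. Martingale increments are orthogonal, so the block $Q$ chosen by a given node satisfies
$$\mathbb E\sum_{Q'\text{ child of }Q}\|A_{Q'}-A_Q\|_F^2\le Mn/S.$$
Except with probability $M^{-2}$, the sum is at most $M^3n/S$. In that case every row of every $A_{Q'}$ is within $\ell_1$-distance $(M^3n^2/S)^{1/2}\le M^{-8}$ of the same row of $A_Q$. Also, two chosen blocks intersect with probability at most $M^{-S}$. Hence, except with probability $2M^{-3/2}$, all chosen blocks have this row property and are pairwise disjoint. Condition on such a choice, and let $Q$ be the earliest block.

A push in the virtual iteration $Q'$ is an independent sample from a row of $A_{Q'}$. The expected number of pushes is at most $nN^{O(1)}\le M$. Except with probability $M^{-7}$, we can therefore couple all pushes in $Q$ with independent samples from the rows of $A_Q$. The constant sequence $A_Q$ satisfies (H), because both double stochasticity and the cut condition are preserved by averaging.

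We check that all nodes join $Q$. Draw the $\Delta K$ recruiting pushes of every node in advance. If a set has outgoing weight $a$ in $\Delta A_Q$, then no push leaves it with probability at most $e^{-Ka}$. By balance, $a$ is also its cut weight in the symmetrized graph, whose minimum cut is at least $1$. For an integer $\alpha\ge1$, a weighted undirected graph has at most $n^{2\alpha}$ cuts within a factor $\alpha$ of the minimum [18]. So some nonempty proper set has no leaving push with probability at most
$$\sum_{\alpha\ge1}2n^{2\alpha+2}e^{-K\alpha}\le2^{-L^3}.$$
Otherwise all nodes join $Q$ within $n\le M/2$ virtual iterations, and no other block is used.

Lem. IV.6 now applies to the second half of $Q$. The failure probabilities of all stages with $L^2\ge\log n$ sum to less than $1/n$. If none of them fails, all nodes halt after the first stage with $N\ge n$. The costs sum to at most $\Delta n\Lambda(n)$, and the durations to $2^{n^{O(\log n)}}$. ∎

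**Theorem IV.1** *Proof.* Apply Lem. IV.6. The stages with $L^2<\log n$ have expected total cost $n2^{O(\sqrt{\log n})}$. The exceptional probabilities of the other stages sum to less than $1/n$. No node halts before the end of the first stage with $N\ge n$, and outside the exceptional events all nodes halt then. That stage has $N=O(n)$. Summing the costs and durations up to it gives the stated bounds. ∎

The remaining proofs use three standard facts about irreducible chains. None requires reversibility.

**(F1)** Let $h(u)$ be the probability of hitting $U$ before $U'$ from $u$. Since $w$ is balanced,
$$\mathcal D(h)=\sum_uh(u)\sum_vw(u,v)(h(u)-h(v))=\mathrm{cap}(U,U').$$
As $\mathcal D(h)=\mathcal D(1-h)$, capacity is symmetric. Also $\mathrm{cap}(x,y)\ge1/R(x,y)$.

**(F2)** A commute $x\to y\to x$ takes $m(\mathcal V)/\mathrm{cap}(x,y)$ steps on average [19, Ch. 2].

**(F3)** Let $\tau_X$ be the number of iterations until the first return to a nonempty set $X$. Then $\sum_{x\in X}m(x)\mathbb E_x\tau_X=\mathrm{vol}$. This is Kac's formula: the excursions from $X$, weighted by $m$, make $m(u)$ steps from each node $u$ in expectation [19, Ch. 2].

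**Lemma IV.2** *Proof.* Part (a) follows from the definition of $c_q$, the bound $\tau_x\ge1$, and (F3). Part (b) follows from the Markov property, since lifetimes are memoryless.

A probe from $x$ begins $m(x)/c_q(x)$ excursions from $x$ on average. Each reaches $y$ with probability at most $\mathrm{cap}(x,y)/m(x)$. Hence $H_q(x,y)\le\mathrm{cap}(x,y)/c_q(x)$, which gives (c).

In (d), (F1) gives $\mathrm{cap}(x,y)\ge2c_q(x)$. The probe dies during a given excursion with probability $c_q(x)/m(x)$. It visits $y$ and survives that excursion with probability at least $(\mathrm{cap}(x,y)-c_q(x))/m(x)$, which is no smaller. So the second outcome occurs first with probability at least $1/2$. ∎

**Lemma IV.3** *Proof.* We drop the subscript from $H_q$. Fix $x\in X$. Let $F$ be the event that an excursion from $x$ visits $X\setminus\{x\}$, and let $\alpha=m(x)\mathbb E_x[e^{-q\tau_x}\mathbf 1_F]$. Outside $F$ we have $\tau_x=\tau_X$. Hence
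$$\gamma c_q(x)\le c_{2q}(x)-c_q(x)=m(x)\mathbb E_x[e^{-q\tau_x}(1-e^{-q\tau_x})]\le\alpha+q\,m(x)\mathbb E_x\tau_X.$$
We claim that $\alpha<\gamma c_q(x)/2$. Given the claim, $q\,m(x)\mathbb E_x\tau_X\ge\gamma\kappa/4$. Summing over $X$ and using (F3) then proves the lemma.

Suppose the claim fails. A probe from $x$ then visits $X\setminus\{x\}$ and afterwards returns to $x$ with probability $\alpha/(\alpha+c_q(x))\ge\gamma/3$. Let
$$U=\{y\in X\setminus\{x\}:H(y,x)\ge\gamma/6\}.$$
Conditioning on the first visit to $X\setminus\{x\}$ shows that the probe visits $U$ with probability at least $\gamma/6$.

Add a state $\partial$. Replace each weight $w(u,v,t)$ by a weight $w(u,v,t)e^{-qt}$ on $u\to v$ and a weight $w(u,v,t)(1-e^{-qt})$ on each of $u\to\partial$ and $\partial\to v$. The new weights are balanced, and a probe is the new chain stopped at $\partial$. Write $\mathrm{cap}_q$ for its capacities. By (F1),
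$$\mathrm{cap}_q(\partial,x)=\mathrm{cap}_q(x,\partial)=c_q(x).\tag{3}$$
An excursion from $\partial$ that reaches $U$ goes on to reach $x$ with probability at least $\gamma/6$. Therefore
$$\mathrm{cap}_q(U,\partial)=\mathrm{cap}_q(\partial,U)\le6c_q(x)/\gamma\le48\kappa/\gamma.$$

For $y\in U$, let $e(y)$ be $m(y)$ times the probability that a probe from $y$ never returns to $U$. These numbers sum to $\mathrm{cap}_q(U,\partial)$. A probe from $x$ visits $y$ on average $H(x,y)m(y)/c_q(y)$ times. Decomposing by its last visit to $U$ gives
$$\frac\gamma6\le\sum_{y\in U}\frac{H(x,y)\,e(y)}{c_q(y)}\le\frac2\kappa\cdot\frac{48\kappa}\gamma\cdot\max_{y\in U}H(x,y).$$
So some $y\in U$ has $H(x,y)\ge(\gamma/6)^2/16$. Then $\sigma_q(x,y)\ge(\gamma/6)^3/16$, a contradiction. ∎

**Lemma IV.4** *Proof.* Let $Y_0,\dots,Y_\ell$ be the stationary chain of $\mathcal W$, indexed by steps. By (F2) and $m(\mathcal V)\le\mathrm{vol}$, a commute $x\to y\to x$ has mean length at most $m(\mathcal V)/c\le2^{I-1}$. It therefore has length at most $2^I$ with probability at least $1/2$. By the renewal theorem, the expected number of such short commutes among the successive commutes is at least $(1-o(1))\,\ell c/(2m(\mathcal V))$ as $\ell\to\infty$.

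The outward part of a short commute splits into at most $2(I+1)$ intervals of the form $[a2^i,(a+1)2^i]$ with $i\le I$. Fix a function $f$. By Cauchy–Schwarz, the squared increments of $f(Y)$ over these intervals sum to at least $(f(x)-f(y))^2/(2(I+1))$. Different commutes use different intervals.

Over all intervals of this form in $[0,\ell]$, the expected sum of squared increments is at most
$$\sum_{i=0}^I\frac\ell{2^i}\sum_u\frac{m(u)}{m(\mathcal V)}\,\mathbb E_u\big(f(Y_{2^i})-f(u)\big)^2\le\frac{2\ell}{m(\mathcal V)}\mathcal D'(f),$$
where $\mathcal D'$ is the form of $\mathcal W'$. Letting $\ell\to\infty$ gives $(f(x)-f(y))^2\le8(I+1)\mathcal D'(f)/c$. ∎

**Lemma IV.5** *Proof.* Let $g_e$ be the conductance of the pair $e$, let $\mathbf L$ be the Laplacian, and put $\varphi(x)=(\mathbf L^+)^{1/2}\mathbf e_x$. For $e=\{x,y\}$ let $b_e=\varphi(x)-\varphi(y)$. Then $\|b_e\|^2=R(x,y)$, and $\sum_eg_eb_eb_e^{\mathsf T}$ is an orthogonal projection.

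Choose one node in each of the $\nu$ sets, and let $\Pi$ be the orthogonal projection onto the span of their images under $\varphi$. Taking traces gives
$$\sum_eg_e\|\Pi b_e\|^2\le\nu.$$
Every $\varphi(x)$ lies within $\sqrt r$ of this span, so $\|b_e-\Pi b_e\|^2\le4r$. A pair with resistance above $8r$ therefore has $\|\Pi b_e\|^2\ge4r$. The total conductance of such pairs is at most $\nu/(4r)$.

Suppose there are $\nu'\ge2$ components. By balance, each has boundary conductance at least $1$, and its boundary consists only of such pairs. Thus $\nu'/2\le\nu/(4r)$. ∎

**Lemma IV.6** *Proof.* The duration is read from the timetable. Each node starts $N^{O(1)}$ scouts in expectation, and sends $N^{O(1)}$ probes as a center. Each of these tokens, together with the hops nested inside its steps, causes at most one push per iteration. This proves the first assertion. Now assume (H) and $L^2\ge\log n$.

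*Step 1: the exceptional event.* We analyze an idealized run in which every hop delivers its token, whether or not one of its probes reaches the addressee. A probe that is cut off is imagined to continue on a private copy of the matrix sequence.

Condition (1) holds for a push and is preserved by composing steps. It also holds for the shortcuts taken together, since they have fixed durations and come in opposite pairs of equal weight. So each $\mathcal W_j$ is a walk, provided the earlier announcements and exchanges succeeded. The option $i=0$ gives $w_{j+1}\ge w_j$, so all cuts keep outgoing weight at least $1$.

Condition on the history before a part of the protocol begins. Distinct trials, and distinct probes of one volley, occupy disjoint iterations and are therefore independent. Tokens that travel simultaneously may be correlated, and we combine their failure probabilities only by union bounds. Call each of the following a *mishap*.

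1. A lifetime is cut off.
2. An estimate $\hat c_q(x)$ differs from $c_q(x)$ by a factor greater than $e^{\gamma/4}$.
3. An estimate $\hat\sigma(z,y)$ differs from $\sigma_q(z,y)$ by more than $\theta/20$.
4. The probes of a hop, announcement or exchange fail to make a required delivery.

The first has probability $e^{-K}$. For the second, the strong Markov property shows that the counts taken by $x$ are independent geometric variables with mean $m(x)/c_q(x)$. The Chernoff bound gives probability $e^{-\Omega(\gamma^2K)}$, uniformly in that mean. By Hoeffding's inequality, the third has probability $e^{-\Omega(\theta^2K)}$.

In the absence of the third, each member $y$ of the cell of $z$ satisfies
$$\sigma_q(z,y)\ge\theta/10.\tag{4}$$
By Lem. IV.2(b), any two members then have $\sigma_q\ge\theta^2/100$. So each required delivery fails with probability $e^{-\Omega(\theta^2K)}$.

Each of these probabilities is below $2^{-L^3}$. The same holds for the further mishaps named in Steps 2, 4 and 5. The expected number of opportunities for a mishap is at most $n^2N^{O(1)}$, and $n\le2^{L^2}$. So a first mishap occurs with probability at most $2^{-L^3/2}$. Until it does, the real and idealized runs agree. From now on, all assertions about a level assume that no earlier mishap has occurred.

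*Step 2: the total length of the cells.* Fix a level and a value of $q$. Every node that passes satisfies (2). Let $X$ be a maximal set of passing nodes with pairwise $\sigma_q<\sqrt\theta$. By Lem. IV.3, $|X|\le4q\,\mathrm{vol}_j/(\gamma\kappa)$.

Assign each passing node to a node of $X$ with which it has $\sigma_q\ge\sqrt\theta$. This splits the passing nodes into $|X|$ classes, and $\sigma_q\ge\theta$ within each class. A probe makes at most $1+1/q$ visits on average, so a class has at most $2^{I+1}/\sqrt\theta\le2^{2I}$ nodes.

A center covers its whole class, so all centers of a class arise in the same round. Let $\lambda_s$ be the conditional mean of their number in round $s$. Then $\lambda_0\le1$ and $\lambda_{s+1}\le2\lambda_s$. Count as a mishap a round with $\lambda_s>K$ and no center, or a round with $\lambda_s\le2K$ and more than $12K$ centers. Each has probability at most $e^{-K}$. Without them, a class has at most $12K$ centers. Summing over $q$,
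$$\sum_{\text{cells}}\frac1q\le\frac{48IK\,\mathrm{vol}_j}{\gamma\kappa}\le K^2r\,\mathrm{vol}_j.\tag{5}$$

*Step 3: proof of (a).* Each cell belongs to one final fragment and lies on at most one heavy path. It is thus used by at most $2(I+1)$ shortcuts. By (5), the shortcuts contribute at most
$$\omega\cdot2(I+1)K^4r\,\mathrm{vol}_j=2(I+1)\mathrm{vol}_j$$
to $\mathrm{vol}_{j+1}$. For each $i$, the runs of $2^i$ steps contribute exactly $\mathrm{vol}_j$, because $m_j$ is invariant. Hence $\mathrm{vol}_{j+1}\le3(I+1)\mathrm{vol}_j$, and
$$\mathrm{vol}_j\le K^j\Delta n.\tag{6}$$

In one trial, the scouts make at most $\mathrm{vol}_j/(3B)$ pushes in expectation. They create at most $q\,\mathrm{vol}_j/(3B)$ probes in expectation, each of mean lifetime $1/q$. So testing uses at most $16(I+1)K\,\mathrm{vol}_j/\kappa$ pushes in expectation. Each center sends $O(K)$ volleys, which by (5) use $O(K^5r\,\mathrm{vol}_j)$ pushes in all. Summing over the levels and using (6) proves (a).

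For the rest of the proof let $N\ge n$. By (6) and the choice of $I$,
$$K^2r_j\,\mathrm{vol}_j\le2^I\qquad(0\le j\le J).\tag{7}$$
We show by induction that $m_j\le3^j\Delta$, and that $\mathcal V$ is partitioned into $\nu_j$ sets of $R_j$-diameter at most $r_j$, where
$$\nu_0=n,\qquad\nu_{j+1}\le\max\{1,\nu_j/r_j\}.\tag{8}$$
For $j=0$ the sets are single nodes. The sets for $j+1$ will be the node sets of the final fragments of level $j$.

*Step 4: every node passes at some $q$.* Fix $x$ and write $c^{(i)}=c_{2^{-i}}(x)$. By Lem. IV.2(a) and (7), this sequence decreases from above $4\kappa$ at $i=0$ to below $\kappa$ at $i=I$, and it at most halves at each index. Let $a$ be the first index with $c^{(a)}\le4\kappa$, and $b$ the last with $c^{(b)}\ge\kappa$. Then $a\le b$ and $c^{(a-1)}>4\kappa>2c^{(b)}$. So for some $q=2^{-i}$ with $a\le i\le b$,
$$\kappa\le c_q(x)\le4\kappa,\qquad c_{2q}(x)\ge2^{1/I}c_q(x)\ge(1+3\gamma)c_q(x).$$
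Node $x$ passes at this $q$ if it obtains both estimates. It suffices to show that $x$ obtains $K$ counts at every $q$ with $c_q(x)\ge\kappa$.

Since $m_j\le B$, scouts start at $u$ at rate $\eta\,m_j(u)$, where $\eta=1/(3BT)$. Apart from abandoned scouts, the expected number of probes created at $v$ in a trial is $1/(3B)$ times the weight of $\partial\to v$ in the proof of Lem. IV.3. Steps longer than $T$ have total weight at most $\mathrm{vol}_j/T\le\kappa/2$. By (3), the expected number of distinct probes that visit $x$ in a trial is at least $\kappa/(6B)$.

Now condition on the matrices $A(k)$ of the trial. The scouts are then independent, so this number is Poisson, with some mean $\lambda$. We claim that the conditional expected number of probe visits to any node $v$ at any time $k$ is at most $\eta\,m_j(v)$. Such a visit ends a step of either a scout or a probe. By induction on $k$ and (1), its expected number is at most
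$$\sum_{u,t}p_{k-t}(u;v,t)\Big[\eta\,m_j(u)(1-e^{-qt})+\eta\,m_j(u)e^{-qt}\Big]=\eta\,m_j(v).$$
Summing over the trial gives $\lambda\le3T\eta B=1$. Hence $x$ is visited in a trial with probability
$$\mathbb E[1-e^{-\lambda}]\ge\mathbb E\lambda/2\ge\kappa/(12B).$$
There are $24BK/\kappa$ independent trials. Obtaining fewer than $K$ counts is thus a mishap of probability at most $e^{-K/4}$.

*Step 5: the number of fragments.* In the last round of cell formation, every uncovered passing node becomes a center. By Step 4, each node $x$ is therefore covered by some center $z$ at a value $q$ at which $x$ passed. At that $q$,
$$\sigma_q(z,x)\ge9\theta/20,\qquad c_q(x)\le8\kappa=1/(16r).$$
If $R_j(x,y)\le8r$, then Lem. IV.2(b) and (d) give $\sigma_q(z,y)\ge9\theta/40$. Thus $\hat\sigma(z,y)\ge7\theta/40>\theta/6$, and $x$ and $y$ share a cell.

By (5) and (7), there are at most $2^I$ cells, and all their exchanges together last at most $T$. So no proposal is refused. In each merging round, a fragment that meets another is absorbed with probability at least $1/4$. The survival of two intersecting fragments after $K$ rounds is thus a mishap of probability at most $2^I(3/4)^K$.

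The final fragments therefore partition $\mathcal V$, and every pair with $R_j\le8r$ lies in one of them. Lem. IV.5 gives (8). Each node lies on at most one heavy path, so
$$m_{j+1}\le2m_j+2(I+1)\omega\le3m_j.$$

*Step 6: the diameter of a fragment.* Let $y\ne z$ belong to the cell of $z$. By (2), (4) and Lem. IV.2(c),
$$\mathrm{cap}_j(z,y)\ge\kappa\theta/20\ge1/(Kr).$$
By (7), Lem. IV.4 applies with $c=1/(Kr)$. So each cell has $R_{j+1}$-diameter at most $16(I+1)Kr\le K^4r$. The ends of a shortcut are also at resistance at most $1/\omega=K^4r$.

The spanning tree of a fragment has at most $n+2^I\le2^{I+1}$ vertices. Descending a light edge at least halves the subtree size. So the tree path between two nodes has at most $2I+2$ light edges.

Split this path into passages of the form node–cell–node. At most $2I+2$ passages use a light edge. The others form at most $2I+3$ runs, each along a single heavy path. A run has at most $2^I$ cells, so its ends are joined by at most $2I+2$ shortcuts. By the triangle inequality, the fragment has $R_{j+1}$-diameter at most
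$$(2I+2)(2I+4)K^4r\le K^5r=r_{j+1}.$$
This completes the induction.

Finally, $r_0r_1\cdots r_J\ge K^{J^2}\ge N\ge n$, so (8) gives $\nu_{J+1}=1$. Level $J$ thus ends with one fragment containing every node, and its last gossip gives every node all records. This proves (b). ∎
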